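# The Cost in Accuracy of Pure Timing Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-conditional timing privacy (Ratliff and Vadhan, 2024) gives a program two privacy budgets: $\varepsilon$ for its output, and $\eta$ for its runtime given the output. We ask whether $\eta$ can be pushed below $\varepsilon$ by spending time alone. For pure privacy on unbounded datasets we show that in general it cannot, and we determine what is possible.

For finite-output mechanisms with computable rational probabilities that depend on the histogram of the data, we characterize the best timing budget of an exact RAM implementation. For integer-valued counts, the optimal error is exactly that of the Discrete Laplace mechanism with parameter $\min\{\varepsilon,\eta\}$. For other tasks the two budgets interact. When $\eta\le\varepsilon\le1$, reporting an item of the dataset from a universe of size $k$ becomes possible once some item has
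$$\Theta\left(\frac1\eta+\frac{\log k}{\eta\log(e\varepsilon/\eta)}\right)$$
copies, and not before. These costs disappear when timing privacy is measured by concentrated differential privacy.

## 1 Introduction

Differential privacy (DP) [DMNS06] limits what the answer to a query reveals about any one record. An analyst who waits for the answer also learns how long it took to compute. This extra observation has been used to attack both query engines [HPN11] and noise samplers [JMRO22]. Ratliff and Vadhan [RV24] proposed to account for it with a budget of its own. The pure case of their definition is the following.

**Definition 1.1 (Output-Conditional Timing Privacy [RV24]).** Let $\mathrm{out}(P(x))$ and $T_P(x)$ be the output and runtime of a program $P$. We call $P$ *$\eta$-timing-private* if, for all adjacent datasets $x,x'$, every output $y$ possible on both, and every $t$,
$$\Pr[T_P(x)=t\mid \mathrm{out}(P(x))=y]\le e^\eta\,\Pr[T_P(x')=t\mid \mathrm{out}(P(x'))=y].$$

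The reason given for keeping two accounts is that they draw on different resources. A smaller output budget $\varepsilon$ calls for more noise in the answer, while a smaller timing budget $\eta$ should only call for a longer wait. The random delays of [RV24] bear this out for approximate timing privacy. Padding to the worst case bears it out when the runtime has a public bound. Later work applies the definition to boosted decision trees [KPK+26], and cites the same reasoning as a motive for composition theorems with unequal budgets [CNS26].

For pure privacy on datasets of unbounded size, previous results concern a single budget for the pair (output, runtime). Ben Dov, David, Naor, and Tzalik [BDNT23] showed that, when time is counted in coin flips, this *joint* privacy costs an arbitrarily small constant probability of error. In the RAM model, Ratliff and Vadhan [RV25] reduced the cost to $O(n^{-c})$ on datasets of size $n$, for any $c$ and any joint budget above $\varepsilon$. They also proved that an inverse polynomial cost is necessary.

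A jointly $\varepsilon$-private program is $2\varepsilon$-timing-private [RV24], so these constructions give timing budgets just above $2\varepsilon$. To our knowledge, the regime $\eta<\varepsilon$ has not been studied for pure privacy on unbounded datasets. We ask:

1. How small a pure timing budget can an implementation of a given mechanism have?
2. What accuracy is possible with output budget $\varepsilon$ and pure timing budget $\eta$, if runtime is free?

### 1.1 Our Results

Records lie in $\{0,\dots,k\}$. The value $0$ marks a *null* record, such as a row that fails the query's filter. The histogram $h\in\mathbb N^k$ of a dataset counts its non-null values. Two datasets are adjacent if they differ by one insertion, deletion, or replacement. A nonnegative function is *$\eta$-smooth* if its values at adjacent arguments are within a factor $e^\eta$. Thus a mechanism is $\varepsilon$-DP exactly when each output probability is $\varepsilon$-smooth.

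Write $(s)_j=s(s-1)\cdots(s-j+1)$. A *positive polynomial* is a finite sum
$$a(h)=\sum_{g\in\mathbb N^k}w_g\prod_{v=1}^k(h_v)_{g_v},\qquad w_g\ge0,\quad w_0>0 .$$
Our answer to the first question is that a timing budget of $\eta$ forces the *output* to be $\eta$-DP up to a positive polynomial factor.

**Theorem 1.2 (The Timing Budget of a Mechanism).** *Let $K$ be a mechanism with finitely many outputs, whose probabilities $K(y|h)$ depend only on the histogram and are positive, rational, and exactly computable. Define*
$$\eta^*(K)=\inf\{\eta:\text{ for each }y\text{ there is a positive polynomial }a_y\text{ such that }a_y/K(y|\cdot)\text{ is }\eta\text{-smooth}\}.$$

1. *If an $\eta$-timing-private RAM program has output distribution $K$, then $\eta\ge\eta^*(K)$. Moreover, $K$ has a polynomial floor: for some $C$, all its probabilities on datasets of size $n$ are at least $(n+2)^{-C}$.*
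2. *If $K$ has a polynomial floor and $\eta>\eta^*(K)$, then such a program exists.*

Taking $a_y=1$ gives $\eta^*(K)\le\varepsilon$ for an $\varepsilon$-DP mechanism, which removes the factor of two above.

For the second question, we begin with counts. Let
$$\beta_r(\eta)=\frac{2e^{-\eta r}}{1+e^\eta}.$$
This is the probability that Discrete Laplace noise of scale $1/\eta$ exceeds $r$ in absolute value.

**Theorem 1.3 (Counts).** *Fix $\varepsilon,\eta>0$ and $r\in\mathbb N$. Over all $\varepsilon$-DP, $\eta$-timing-private RAM programs from $\{0,1\}^*$ to $\mathbb N$,*
$$\inf_P\ \sup_x\ \Pr\Big[\big|\mathrm{out}(P(x))-\textstyle\sum_i x_i\big|>r\Big]=\beta_r(\min\{\varepsilon,\eta\}).$$

Without a timing constraint the answer is $\beta_r(\varepsilon)$, reflecting the known optimality of the Discrete Laplace mechanism [GRS12]. So for $\eta<\varepsilon$, protecting the runtime costs as much accuracy as lowering the output budget to $\eta$.

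The budgets do not always collapse to their minimum. Say that a program with outputs in $\{0,\dots,k\}$ *finds an item at threshold $m$* if, whenever some non-null value occurs at least $m$ times, it outputs a non-null value present in the dataset with probability at least $2/3$. Under $\varepsilon$-DP alone, with $\varepsilon\le1$, the best threshold is $\Theta(\log k/\varepsilon)$, by the exponential mechanism [MT07] and a packing argument [HT10].

**Theorem 1.4 (Finding an Item).** *Let $k\ge2$, $0<\eta\le\varepsilon\le1$, and $\Lambda=\ln(e\varepsilon/\eta)$. The least threshold achieved by an $\varepsilon$-DP, $\eta$-timing-private RAM program is*
$$\Theta\left(\frac1\eta+\frac{\ln k}{\eta\Lambda}\right).$$
*If $\Lambda\to\infty$ and $(\ln k)/\Lambda\to\infty$, it is $(1+o(1))(\ln k)/(\eta\Lambda)$.*

The lower bounds start from an observation of [BDNT23, RV25]: under pure privacy, a short execution that is possible on one dataset has a counterpart on every dataset. Those works deduce that a useless answer must occur with some small probability. We show that under Definition 1.1 the short executions, however unlikely, constrain the *whole* output distribution. This is why our bounds concern typical error.

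The costs are specific to pure timing privacy. For finite-output rational mechanisms and for counts, Theorem 4.3 achieves an arbitrarily small concentrated-DP timing budget with an arbitrarily small change to the output distribution.

Some restriction on outputs is also necessary. A jointly private program can append its step count to its answer, and so become $0$-timing-private by moving the leak into the output. Theorems 1.3 and 1.4 concern programs that release only the requested count or item.

### 1.2 Future Work

If only insertions and deletions count as adjacent, our constructions are unaffected and our lower bounds hold with both budgets doubled. We do not determine the exact constants for that metric. Our lower bounds also assume that the set of possible outputs is the same on every dataset. This holds for pure, Rényi, and concentrated DP, but can fail for approximate DP. Finally, our constructions use the RAM's unit-cost arithmetic on large integers, and we have not optimized their bit complexity.

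## 2 Preliminaries

### 2.1 Models of Computation

We use the RAM model of [RV24, RV25]. Cells and registers hold natural numbers. Addition, subtraction, multiplication, integer division, Boolean operations, memory accesses, and jumps take one step. So does $\mathtt{RAND}(m)$, which is uniform on $\{0,\dots,m\}$. The input has one record per cell, and its length is available in a register.

Our programs halt with probability one and output one natural number. Each step reads at most one cell, and we count halting as reading the output cell.

The definitions in [RV24] also quantify over execution environments, that is, initial states of the machine. For lower bounds we fix the environment with the input at the start of memory and zeros elsewhere. The programs we construct initialize all their scratch space and behave identically in every environment. We therefore omit environments from the notation.

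### 2.2 Datasets, Mechanisms, and Privacy Measures

Let $\mathcal D=\{0,\dots,k\}$. Datasets range over $\mathcal D^*$ unless stated otherwise. Two histograms are adjacent if they come from adjacent datasets, and two integers are adjacent if they differ by at most one.

For a program $P$, write $p(y|x)=\Pr[\mathrm{out}(P(x))=y]$. It has *fixed support* $\mathcal Y$ if $\{y:p(y|x)>0\}=\mathcal Y$ for every $x$. Every pure DP program has fixed support.

A *rational mechanism* is a family of distributions $K(\cdot|x)$, on $\mathbb N$ or on a finite set, whose probabilities are positive rationals exactly computable from $(x,y)$.

Timing privacy under *$\rho$-zCDP* [BS16] replaces the inequality in Definition 1.1 by $D_\lambda\le\rho\lambda$ for all $\lambda>1$. Here $D_\lambda$ is the Rényi divergence between the two conditional runtime distributions. It is nondecreasing in $\lambda$ and at most the max-divergence.

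We will use the distribution
$$\nu(j)=\frac4{(j+1)(j+2)(j+3)}\ge(j+3)^{-3},\qquad j\in\mathbb N .$$
It has mean $1$. To sample it in $O(j+1)$ steps, go through $j=0,1,\dots$ and stop at $j$ with probability $2/(j+3)$.

## 3 The Outputs of Timing-Private Programs

Throughout this section, $P$ is $\eta$-timing-private and has fixed support $\mathcal Y$. We make no other assumption on the privacy of its output.

### 3.1 Fastest Executions

A *partial assignment* $\pi$ gives values in $\mathcal D$ to some of the positions $1,\dots,n$. We write $\pi\subseteq x$ if $x$ agrees with it.

**Lemma 3.1 (Factorization).** *For each $y\in\mathcal Y$, the least runtime $t_y$ of an execution with output $y$ is the same on all datasets. There is a positive $\eta$-smooth function $c_y$ such that, for each $n$,*
$$p(y|x)\,c_y(x)=\sum_{\pi\subseteq x}w(\pi)\qquad\text{for all }x\in\mathcal D^n. \tag{1}$$
*The weights $w(\pi)\ge0$ depend on $y$ and $n$, and vanish unless $\pi$ assigns at most $t_y$ positions. The same holds for programs on $\mathcal D^{\le n_{\max}}$.*

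*Proof.* By Definition 1.1, the runtimes possible given output $y$ are the same on adjacent datasets. The adjacency graph is connected, so they are the same on all datasets. Put
$$c_y(x)=\Pr[T_P(x)=t_y\mid\mathrm{out}(P(x))=y].$$
This function is positive and $\eta$-smooth. The left side of (1) is the probability of halting at step $t_y$ with output $y$.

For fixed $n$, such an execution is determined by its transcript: the outcomes of its $\mathtt{RAND}$ calls and the input records it reads. Those records form a partial assignment $\pi$ of at most $t_y$ positions. If $\pi\not\subseteq x$, the transcript has probability zero on $x$. Otherwise its probability is the product of the probabilities of its $\mathtt{RAND}$ outcomes, which does not depend on $x$. Let $w(\pi)$ be the sum of these products over the transcripts with assignment $\pi$. ∎

The lemma already has a consequence when the dataset size has a public upper bound.

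**Corollary 3.2.** *Let $P$ be defined on $\{0,1\}^{\le n}$. Suppose $p(y|x)\le\kappa\,p(y|0^n)$ for every $x\in\{0,1\}^n$ with exactly one $1$. Then $t_y\ge(1-\kappa e^\eta)n$.*

*Proof.* Place the $1$ at a uniformly random position. Each $\pi\subseteq0^n$ of positive weight remains consistent with probability at least $1-t_y/n$. Averaging (1) gives
$$\kappa e^\eta\,p(y|0^n)c_y(0^n)\ge(1-t_y/n)\,p(y|0^n)c_y(0^n).\qquad∎$$

For example, suppose $P$ is within total variation distance $0.01$ of the Discrete Laplace count with $\varepsilon=1$, censored at zero. For $y=0$ we may take $\kappa=0.39$. If $\eta=0.1$, then even on the empty dataset $P$ runs for more than $n_{\max}/2$ steps with probability above $0.7$.

### 3.2 Datasets with Many Null Records

Fix a non-null value $v$. Let $X_{n,s}$ be uniform among the datasets with $s$ copies of $v$ and $n-s$ nulls.

**Lemma 3.3 (Limiting Output Distributions).** *Every infinite set of lengths $n$ has a subsequence along which $\bar p(y|s)=\lim_n\mathbb E\,p(y|X_{n,s})$ exists for all $y,s$ and has the form*
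$$\bar p(y|s)=\sum_{j=0}^{t_y}\mu_s(y,j),\qquad \mu_s(y,j)=\binom sj\varphi_{y,j}(s). \tag{2}$$
*Each $\varphi_{y,j}$ is $\eta$-smooth on $\{j,j+1,\dots\}$, and $\mu_s(y,j)=0$ for $s<j$. Also $\sum_y\bar p(y|s)\le1$, with equality if $\mathcal Y$ is finite.*

The index $j$ counts the copies of $v$ read by a fastest execution.

*Proof.* Take $n>s+t_y$. If $\pi$ assigns $v$ to $j\le s$ positions, $0$ to $\ell$ positions, and nothing else, then
$$\Pr[\pi\subseteq X_{n,s}]=\frac{(s)_j(n-s)_\ell}{(n)_{j+\ell}}.$$
Divide (1) by $c_y$ and take expectations. This expresses $\mathbb E\,p(y|X_{n,s})$ in the form (2), with
$$\varphi^{(n)}_{y,j}(s)=\sum_\pi w(\pi)\,\frac{j!\,(n-s)_\ell}{(n)_{j+\ell}}\ \mathbb E\left[\frac1{c_y(X_{n,s})}\ \middle|\ \pi\subseteq X_{n,s}\right].$$
The sum is over the assignments above with this value of $j$, and $\ell$ depends on $\pi$.

Condition $X_{n,s}$ on containing $\pi$, and change a uniformly random null outside $\pi$ to $v$. The result is distributed as $X_{n,s+1}$ conditioned on containing $\pi$. So from $s$ to $s+1$, the conditional expectation changes by a factor in $[e^{-\eta},e^\eta]$. The term $(n-s)_\ell$ changes by the factor $1-\ell/(n-s)$. Hence
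$$e^{-\eta}\Big(1-\frac{t_y}{n-s}\Big)\varphi^{(n)}_{y,j}(s)\le\varphi^{(n)}_{y,j}(s+1)\le e^\eta\varphi^{(n)}_{y,j}(s).$$
All values of $\varphi^{(n)}_{y,j}$ lie in $[0,1]$, so a diagonal subsequence converges for every $(y,j,s)$. The limits are $\eta$-smooth. The bound on the total mass is Fatou's lemma, and finite sums pass to the limit exactly. ∎

Next we show that $j$ is usually at most about $\eta s$, however large $t_y$ may be.

**Lemma 3.4.** *For integers $s\ge1$ and $\Delta\ge0$,*
$$\sum_{y,j}\mu_s(y,j)(1+\Delta/s)^j\le e^{\eta\Delta}.$$

*Proof.* We have $\binom{s+\Delta}j\ge(1+\Delta/s)^j\binom sj$. Therefore $\mu_{s+\Delta}(y,j)\ge e^{-\eta\Delta}(1+\Delta/s)^j\mu_s(y,j)$. The left side sums to at most $1$. ∎

In particular, records with many duplicates inherit output privacy from the timing budget.

**Corollary 3.5.** *For every $S\subseteq\mathcal Y$, we have $\bar p(S|s)\le e^\eta\,\bar p(S|s+1)$. If $\eta\le1/6$, then also*
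$$\bar p(S|s+1)\le e^{7\eta}\,\bar p(S|s)+e^{-\eta(s+1)}.$$

*Proof.* The first inequality holds term by term in (2). For the second, apply Lemma 3.4 at $s+1$ with $\Delta=s+1$. The terms with $j>3\eta(s+1)$ have total mass at most $(e/8)^{\eta(s+1)}\le e^{-\eta(s+1)}$. For the other terms, $\binom{s+1}j/\binom sj\le1/(1-3\eta)\le e^{6\eta}$. ∎

## 4 Timing-Private Programs from Probes

We now show that it suffices to design the short executions. The rest of the program can be supplied in a generic way.

**Definition 4.1 (Probe).** An *$\eta$-probe* for a rational mechanism $K$ is a RAM subroutine that leaves its input unchanged, and either fails within $O(1)$ steps or returns some $y$ within $O(y+1)$ steps. Let $\sigma(y|x)$ be the probability that it returns $y$. We require each ratio
$$u_y(x)=\sigma(y|x)/K(y|x)$$
to be $\eta$-smooth and to satisfy $(|x|+2)^{-C}\le u_y(x)\le1$, for a constant $C$ independent of $x$ and $y$.

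### 4.1 Pure Timing Privacy

**Theorem 4.2.** *Suppose $K$ has an $\eta$-probe, and let $0<\alpha\le1$. Then some $(\eta+\alpha)$-timing-private RAM program has output distribution exactly $K$. Its conditional runtime distributions on adjacent datasets are also within total variation distance $4\alpha$.*

The program splits $K$ into a minorant and a residual, a standard device [Num78]. As in [RV25], its runtime follows a noisy input length that is very small with inverse polynomial probability.

*Proof.* Choose rationals $\theta,\zeta\in(0,1)$ with $\zeta^{-3}\le e^\alpha(1-\theta)$. This implies $\theta\le\alpha$. Choose $n_0\ge2$ such that, for all $N\ge n_0$,
$$1+2\zeta^N\le\zeta^{-1}\qquad\text{and}\qquad\zeta^{N-2}\le\alpha\theta\,(N+3)^{-C}(3N+3)^{-3}. \tag{3}$$
Let $\omega_N$ be the distribution on $\{N,\dots,3N\}$ with $\omega_N(j)\propto\zeta^{|j-2N|}$. Define the residual distribution
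$$R(y|x)=\frac{K(y|x)-\theta\sigma(y|x)}{1-\theta\sum_{y'}\sigma(y'|x)}.$$
Its values are computable rationals, since on each input the probe has finitely many failing executions and finitely many that return a given $y$.

> **Program 1: Exact Implementation from a Probe**
>
> **Input:** A dataset $x$. Let $N=|x|+n_0$.
>
> **Output:** A sample from $K(\cdot|x)$.
>
> 1. With probability $\theta$, run the probe. If it is run and returns $y$, draw $J\sim\nu$ and go to line 3.
> 2. Draw $J\sim\omega_N$. Independently draw $y\sim R(\cdot|x)$, by considering the outputs in increasing order and stopping at each with the appropriate conditional probability.
> 3. Pad the execution to a length that depends only on $(J,y)$, and output $y$.

*Padding.* The work before line 3 is bounded by a computable function $\tau(J,y)$. If line 2 is skipped, the work is $O(J+y+1)$. Otherwise $|x|\le J$, and we can maximize over the finitely many such datasets.

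Run lines 1 and 2 with a step counter, spending the same number of instructions on each counted step. Then compute $\tau(J,y)$, which takes time depending only on $(J,y)$, and idle at the same rate until the counter reaches it. The total runtime is a function of $(J,y)$. By post-processing, it suffices to analyze $J$ given $y$.

*Output distribution.* The probability of the pair $(y,j)$ is
$$\theta\sigma(y|x)\,\nu(j)+\big(K(y|x)-\theta\sigma(y|x)\big)\,\omega_N(j).$$
Summing over $j$ gives $K(y|x)$. The law of $J$ given $y$ is therefore
$$Q_x(j)=\theta u_y(x)\,\nu(j)+\big(1-\theta u_y(x)\big)\,\omega_N(j).$$

*Timing privacy.* Let $x'$ be adjacent to $x$ and put $N'=|x'|+n_0$. We claim that
$$\omega_N(j)\le\zeta^{-3}\omega_{N'}(j)+\alpha\theta\,u_y(x')\,\nu(j). \tag{4}$$
If $j$ is in both supports, the unnormalized weights differ by a factor of at most $\zeta^{-2}$. The normalizer of $\omega_{N'}$ is at most $1+2\zeta^N\le\zeta^{-1}$ times that of $\omega_N$, so the first term suffices. If $j$ is only in the support of $\omega_N$, then $|j-2N|\ge N-2$ and $j\le3N$. In that case $\omega_N(j)\le\zeta^{N-2}$, and the second term suffices by (3).

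Using (4), the smoothness of $u_y$, and $u_y\le1$, we get
$$Q_x(j)\le(e^\eta+\alpha)\,\theta u_y(x')\nu(j)+e^\alpha(1-\theta)\,\omega_{N'}(j)\le e^{\eta+\alpha}Q_{x'}(j).$$
Inequality (4) also gives $Q_x(j)\le(1+\alpha)\theta\nu(j)+e^\alpha Q_{x'}(j)$. So the total variation distance is at most $(1+\alpha)\theta+e^\alpha-1\le4\alpha$. ∎

**Remark.** If line 2 can draw $y$ in $O(|x|+y+1)$ steps, we may take $\tau(J,y)=O(J+y+1)$. The expected runtime is then $O(|x|+\mathbb E[y]+1)$. Both programs in Section 6 run in expected linear time for this reason, with constants depending on their parameters.

### 4.2 Concentrated Timing Privacy

Mixing a mechanism with a fixed distribution, as in [BV18], provides a probe that reads no records.

**Theorem 4.3.** *Let $K$ be a rational $\varepsilon$-DP mechanism with finitely many outputs, and let $\gamma,\rho>0$. There is an $\varepsilon$-DP RAM program whose output is within total variation distance $\gamma$ of $K$ on every dataset, and which is timing-private under $\rho$-zCDP.*

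*Proof.* We may assume that $\gamma<1$ is rational. Mix $K$ with the uniform distribution, giving the latter weight $\gamma$. The mixture is $\varepsilon$-DP. Returning a uniform output with probability $\gamma$, and otherwise failing, is an $\varepsilon$-probe for it.

Apply Theorem 4.2, and let $Q,Q'$ be conditional runtime distributions on adjacent datasets. Then $Q\le e^LQ'$ for $L=\varepsilon+1$. Put $\lambda_0=\max\{2,L/\rho\}$. For $\lambda\ge\lambda_0$ we have $D_\lambda\le L\le\rho\lambda$. For $1<\lambda\le\lambda_0$,
$$D_\lambda\le D_{\lambda_0}\le\mathbb E_{Q'}\big[(Q/Q')^{\lambda_0}-1\big]\le\lambda_0e^{L\lambda_0}\,\mathbb E_{Q'}\big[(Q/Q'-1)_+\big]\le4\alpha\lambda_0e^{L\lambda_0}.$$
This is at most $\rho$ when $\alpha$ is small enough. ∎

The same argument applies to the Discrete Laplace count, using the probe in Lemma 6.1.

## 5 The Timing Budget of a Mechanism

Let $K$ be as in Theorem 1.2. The next two lemmas prove that theorem.

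**Lemma 5.1 (Necessity).** *If an $\eta$-timing-private RAM program has output distribution $K$, then $K$ has a polynomial floor and $\eta^*(K)\le\eta$.*

*Proof.* The floor follows by an argument of [RV25]. Each step at most squares an upper bound on the numbers in the machine. On inputs of length $n$, all numbers in the first $t$ steps are thus at most $(n+O(1))^{2^t}$. So each possible execution of length $t_y$ has probability at least $(n+2)^{-O(1)}$. By Lemma 3.1, such an execution with output $y$ exists on every input.

Now fix $y$ and write $|h|=\sum_vh_v$. For $n\ge|h|$, let $\bar c_n(h)$ be the average of $c_y$ over the datasets of length $n$ with histogram $h$. For adjacent histograms, the two uniform distributions can be coupled to differ by one replacement. Hence $\bar c_n$ is $\eta$-smooth.

For a partial assignment $\pi$, let $g$ be its histogram and $\ell$ its number of nulls. Averaging (1) gives
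$$K(y|h)\,\bar c_n(h)=\sum_\pi w(\pi)\,\frac{(n-|h|)_\ell}{(n)_{|g|+\ell}}\prod_v(h_v)_{g_v}.$$
Let $a_n(h)$ be the right side with the fraction replaced by $n^{-|g|}$. This is a positive polynomial of degree at most $t_y$, with $a_n(0)=K(y|0)\bar c_n(0)$. For fixed $h$, the replacement changes each term by a factor $1+o(1)$, uniformly over $|g|+\ell\le t_y$. Thus
$$\frac{a_n(h)}{a_n(0)}=(1+o(1))\,\frac{K(y|h)}{K(y|0)}\cdot\frac{\bar c_n(h)}{\bar c_n(0)}. \tag{5}$$

For each $h$ the right side is bounded in $n$, because $\bar c_n(h)/\bar c_n(0)\le e^{\eta|h|}$. The coefficient of index $g$ in a positive polynomial is at most the polynomial's value at $g$. So the finitely many coefficients of $a_n/a_n(0)$ are bounded, and they converge along a subsequence. The limit $a_y$ is a positive polynomial with $a_y(0)=1$. By (5), $a_y/K(y|\cdot)$ is $\eta$-smooth. ∎

**Lemma 5.2 (Sufficiency).** *If $K$ has a polynomial floor and $\eta>\eta^*(K)$, then some $\eta$-timing-private RAM program has output distribution $K$.*

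*Proof.* Choose $\eta_1<\eta$ and positive polynomials $a_y$ such that each $a_y/K(y|\cdot)$ is $\eta_1$-smooth. Changing coefficients by factors in $[e^{-\xi},e^\xi]$ increases the smoothness parameter by at most $2\xi$. We may therefore take the coefficients to be rational and, after scaling, to be integers $w_{y,g}$.

Form a list containing $w_{y,g}$ copies of each pair $(y,g)$, and let $M$ be its length. Let $d$ be the largest degree, let $C$ be an integer exponent for the floor, and put $D=d+C$. Choose an integer $n_1\ge2$ with $\eta_1+D/n_1<\eta$.

> **Program 2: Polynomial Probe**
>
> **Input:** A dataset $x$ of length $n$.
>
> **Output:** A value $y$, or failure.
>
> 1. Choose $(y,g)$ uniformly from the list. Let $v_1,\dots,v_{|g|}$ be the sorted sequence with histogram $g$.
> 2. Draw $i_1,\dots,i_D$ independently and uniformly from $\{1,\dots,n+n_1\}$.
> 3. Return $y$ if $i_1,\dots,i_{|g|}$ are distinct positions of $x$ holding $v_1,\dots,v_{|g|}$ respectively, and all remaining indices equal $1$. Otherwise fail.

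The probe takes $O(1)$ steps. Given $(y,g)$, exactly $\prod_v(h_v)_{g_v}$ index tuples succeed. Hence
$$\sigma(y|x)=\frac{a_y(h)}{M(n+n_1)^D}.$$
Since $1\le a_y(h)\le M(n+2)^d$, we have
$$\frac1{M(n+n_1)^D}\le\sigma(y|x)\le(n+2)^{-C}\le K(y|h).$$
The ratio $\sigma/K$ is $(\eta_1+D/n_1)$-smooth. So Program 2 is a probe with that parameter, and Theorem 4.2 applies. ∎

Positive polynomials are nondecreasing, so Theorem 1.2 implies that an $\eta$-timing-private implementation must satisfy $K(y|h)\le e^\eta K(y|h+e_v)$, where $e_v$ is the histogram of a single record $v$. This is a form of one-sided DP [KDH+20] for the output, with the timing budget as its parameter.

## 6 Optimal Accuracy with Two Budgets

The lower bounds in this section allow a program's output distribution to depend on the length and order of its input.

### 6.1 A Timing-Private Unbounded Count

**Lemma 6.1.** *Let $q,\gamma\in(0,1)$ be rational, with $\ln(1/q)<\min\{\varepsilon,\eta\}$. There is an $\varepsilon$-DP, $\eta$-timing-private counting program whose error exceeds $r$ with probability at most $\beta_r(\ln(1/q))+\gamma$, for every dataset and every $r\in\mathbb N$.*

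*Proof.* Let $s=\sum_ix_i$. Let $L(\cdot|s)$ be the law of $\max\{s+Z,0\}$, where $\Pr[Z=i]\propto q^{|i|}$ on $\mathbb Z$. The mechanism
$$K(y|x)=(1-\gamma)L(y|s)+\gamma\nu(y)$$
is rational and $\ln(1/q)$-DP, and it has the stated accuracy.

The probe returns a sample from $\nu$ with probability $\gamma$, and otherwise fails. Its ratio $u_y=\gamma\nu(y)/K(y|\cdot)$ is $\ln(1/q)$-smooth and at most $1$. Since $L(y|s)\le q^{|y-s|}$ and $y+3\le(s+3)(1+|y-s|)$,
$$\frac{L(y|s)}{\nu(y)}\le(s+3)^3\max_{i\ge0}\,(1+i)^3q^i .$$
So $u_y(x)\ge(|x|+2)^{-C}$ for a constant $C$ independent of $y$. Apply Theorem 4.2. ∎

For the lower bound, we must show that the factors $\binom sj$ in (2) do not help. Near a large count they behave like exponentials in $s$. The following inequality, proved in Appendix A, says that an exponential factor cannot improve on Discrete Laplace noise.

**Lemma 6.2 (Tilted Smooth Sequences).** *Let $f:\mathbb Z\to\mathbb R_{\ge0}$ be summable. If $e^{-\lambda i}f(i)$ is $\eta$-smooth for some real $\lambda$, then for every $r\in\mathbb N$,*
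$$\sum_{|i|\le r}f(i)\le(1-\beta_r(\eta))\sum_if(i).$$

**Lemma 6.3.** *Let $P$ be an $\eta$-timing-private counting program with fixed support, whose error exceeds $r$ with probability at most $\beta$ on every dataset. Then $\beta\ge\beta_r(\eta)$. If $P$ is also $\varepsilon$-DP, then $\beta\ge\beta_r(\varepsilon)$ as well.*

*Proof.* Apply Lemma 3.3 with $v=1$, setting $\mu_s(y,j)=0$ for $y\notin\mathcal Y$. Finite sums pass to the limit, so
$$\sum_{y:\,|y-s|\le r}\bar p(y|s)\ge1-\beta\qquad\text{for all }s. \tag{6}$$
Fix $0<\beta'<\beta_r(\eta)$. We claim that there is an integer $R\ge r$ such that, for all $y\ge R$ and all $j$,
$$\sum_{s:\,|s-y|\le r}\mu_s(y,j)\le(1-\beta')\sum_{s:\,|s-y|\le R}\mu_s(y,j). \tag{7}$$

Suppose instead that each $R$ has a counterexample $(y_R,j_R)$. For $|i|\le R$, let $f_R(i)$ be $\mu_{y_R+i}(y_R,j_R)$, rescaled so that $\sum_{|i|\le r}f_R(i)=1$. Then $\sum_{|i|\le R}f_R(i)<1/(1-\beta')$ and $j_R\le y_R+r$. Along a subsequence, $f_R$ converges pointwise to some $f$, and $j_R/y_R$ converges to some $\kappa\in[0,1]$. We have
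$$\sum_{|i|\le r}f(i)=1,\qquad\sum_if(i)\le\frac1{1-\beta'}. \tag{8}$$

By (2), for all $s\ge0$,
$$e^{-\eta}\mu_s(y,j)\le\Big(1-\frac j{s+1}\Big)\mu_{s+1}(y,j)\le e^\eta\mu_s(y,j),$$
where all three expressions vanish if $s<j$. In the limit,
$$e^{-\eta}f(i)\le(1-\kappa)f(i+1)\le e^\eta f(i).$$
If $\kappa=1$, then $f=0$, contradicting (8). Otherwise $(1-\kappa)^if(i)$ is $\eta$-smooth, and Lemma 6.2 contradicts (8). This proves the claim.

Sum (7) over all $j$ and over $L$ consecutive values of $y\ge R$. By (6), the left side is at least $(L-2r)(1-\beta)$. The right side involves at most $L+2R$ values of $s$, so it is at most $(1-\beta')(L+2R)$. Letting $L\to\infty$ gives $\beta\ge\beta'$, and hence $\beta\ge\beta_r(\eta)$.

If $P$ is $\varepsilon$-DP, then each $\bar p(y|\cdot)$ is $\varepsilon$-smooth, since $X_{n,s}$ and $X_{n,s+1}$ can be coupled to be adjacent. This is a decomposition of the form (2), with only the term $j=0$ and with $\varepsilon$ in place of $\eta$. The same argument gives $\beta\ge\beta_r(\varepsilon)$. ∎

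Theorem 1.3 follows from Lemmas 6.1 and 6.3, on letting $\gamma\to0$ and $\ln(1/q)\to\min\{\varepsilon,\eta\}$.

### 6.2 A Timing-Private Item Finder

Here the polynomial factor does help. We truncate the binomial expansion of the weights $(1+z)^s$ of the exponential mechanism. An item's weight then grows at a rate of order $\varepsilon$ while the item is rare, and at a rate of at most $\eta$ once it is frequent. A large weight on the null output hides the early growth from the normalizing sum. Polynomial weights were previously used for a different smoothness requirement in [EMMZ20].

**Lemma 6.4.** *The upper bounds in Theorem 1.4 hold.*

*Proof.* Choose a rational $z\in[\varepsilon/4,\varepsilon/2]$ and let $\eta_0=\min\{\eta,\varepsilon/12\}$, so that $z/\eta_0\ge3$. Put
$$d=\left\lceil\frac{\ln k}{\ln(z/\eta_0)}\right\rceil,\qquad s_0=\lceil d/\eta_0\rceil+d,\qquad A(s)=\sum_{j=0}^d\binom sjz^j .$$
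With $Z(h)=A(s_0)+\sum_{v=1}^kA(h_v)$, define
$$K(0|h)=\frac{A(s_0)}{Z(h)},\qquad K(v|h)=\frac{A(h_v)}{Z(h)}\quad(1\le v\le k).$$

*Privacy.* The increment
$$A(s+1)-A(s)=z\sum_{j<d}\binom sjz^j$$
is nondecreasing in $s$ and is at most $zA(s)$. For $s\ge s_0$ it is also at most $\eta_0A(s)$, because $\binom{s+1}j/\binom sj=1+j/(s+1-j)\le1+\eta_0$ for $j\le d$. So for every $s$ it is at most $\eta_0\max\{A(s),A(s_0)\}$. It follows that
$$Z(h)\le Z(h+e_v)\le(1+\eta_0)Z(h).$$
This also covers replacements, by comparing both histograms with the one that omits the record. Thus $Z$ is $\ln(1+\eta_0)$-smooth, and $K$ is DP with parameter $\ln(1+z)+\ln(1+\eta_0)\le\varepsilon$.

The numerators of $K$ are positive polynomials, and each one divided by its probability equals $Z$. Hence $\eta^*(K)\le\ln(1+\eta_0)<\eta$. Every probability is at least $1/Z(h)$, which gives a polynomial floor. By Theorem 1.2, $K$ has an $\eta$-timing-private implementation.

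*Accuracy.* Let $W=\binom{s_0}dz^d$. Then $W\ge(s_0z/d)^d\ge(z/\eta_0)^d\ge k$. In $A(s_0)$, the ratio of term $j-1$ to term $j$ is
$$\frac j{(s_0-j+1)z}\le\frac{\eta_0}z\le\frac13 ,$$
so $A(s_0)\le3W/2$. The incorrect outputs are $0$ and the absent items, and their total weight is at most $A(s_0)+k\le5W/2$.

Let $m=\lceil5^{1/d}s_0\rceil$. An item with at least $m$ copies has weight at least $\binom mdz^d\ge(m/s_0)^dW\ge5W$. The success probability is then at least $2/3$.

*Threshold.* We have $\eta_0\ge\eta/12$ and $\ln(z/\eta_0)\ge\max\{1,\Lambda-3\}\ge\Lambda/4$. Therefore $m=O(d/\eta)$ and $d\le1+4(\ln k)/\Lambda$. In the limiting regime, eventually $\eta_0=\eta$, and $\eta\to0$. Also $d=(1+o(1))(\ln k)/\Lambda\to\infty$. So $m=(1+o(1))d/\eta$. ∎

The matching lower bound is a packing argument in two stages. It uses output privacy for the first few copies of an item and timing privacy for the rest.

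**Lemma 6.5.** *The lower bounds in Theorem 1.4 hold.*

*Proof.* Let $P$ be $\varepsilon$-DP and $\eta$-timing-private, and suppose it finds an item at threshold $m$. Put $\kappa=\eta m$. Some non-null $v$ has $p(v|0^n)\le1/k$ for infinitely many $n$. Apply Lemma 3.3 to this $v$ and these lengths. Group privacy and accuracy give
$$\bar p(v|s)\le e^{\varepsilon s}/k\quad\text{for all }s,\qquad\bar p(v|m)\ge2/3. \tag{9}$$
Apply the first part of Corollary 3.5 $m$ times to the set of outputs other than $v$. This gives $1/2\le e^\kappa/3$, so $\kappa\ge\ln(3/2)$.

Let $b=\lceil\kappa+3\sqrt\kappa\rceil$. We first show that
$$\sum_{j\le b}\mu_m(v,j)\ge1/3. \tag{10}$$
Take $\Delta=\lceil m/\sqrt\kappa\rceil$ and $\xi=\Delta/m$. Since $m/\sqrt\kappa\ge1$, we have $1/\sqrt\kappa\le\xi\le2/\sqrt\kappa$. Using $1/\ln(1+\xi)\le1/\xi+1/2$ and $\kappa\ge\ln(3/2)$,
$$\frac{\kappa\xi+\ln3}{\ln(1+\xi)}\le\kappa+(1+\ln3)\sqrt\kappa+\frac{\ln3}2\le b .$$
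By Lemma 3.4, the terms of $\mu_m$ with $j>b$ have total mass at most $e^{\kappa\xi}(1+\xi)^{-b}\le1/3$. Together with (9), this proves (10).

Next we show that
$$\ln k\le(\Lambda+2)b+3. \tag{11}$$
Let $s=\lceil b/\varepsilon\rceil\ge b$. If $s>m$, then $\varepsilon m<b$, and (9) gives $\ln k\le b+\ln(3/2)$. Otherwise, for every $j\le b$,
$$\frac{\binom sj}{\binom mj}\ge\frac{\binom sb}{\binom mb}\ge\Big(\frac s{em}\Big)^b\ge e^{-\Lambda b},$$
where the last step uses $s/m\ge\eta/\varepsilon$. By the smoothness of $\varphi_{v,j}$, we get $\mu_s(v,j)\ge e^{-\kappa-\Lambda b}\mu_m(v,j)$. Now (9) and (10) give
$$\tfrac13e^{-\kappa-\Lambda b}\le\bar p(v|s)\le e^{b+1}/k,$$
and (11) follows because $\kappa\le b$.

Since $\kappa\ge\ln(3/2)$, we have $b\le9\kappa$. With (11), this yields $\kappa=\Omega(1+(\ln k)/\Lambda)$. In the limiting regime, (11) gives $b\ge(1-o(1))(\ln k)/\Lambda\to\infty$, and then $\kappa=(1-o(1))b$. Dividing by $\eta$ gives both bounds on $m$. ∎

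## References

[BDNT23] Y. Ben Dov, L. David, M. Naor, and E. Tzalik. Resistance to timing attacks for sampling and privacy preserving schemes. FORC 2023.

[BS16] M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016-B.

[BV18] V. Balcer and S. Vadhan. Differential privacy on finite computers. ITCS 2018.

[CNS26] C. Cadir, S. Najib, and Y. Y. Shkel. Hypothesis testing methods for differential privacy compositions. arXiv:2612.06617, 2026.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[EMMZ20] A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation-smoothness tradeoffs for soft-max functions. NeurIPS 2020.

[GRS12] A. Ghosh, T. Roughgarden, and M. Sundararajan. Universally utility-maximizing privacy mechanisms. *SIAM Journal on Computing* 41(6), 2012.

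[HPN11] A. Haeberlen, B. C. Pierce, and A. Narayan. Differential privacy under fire. USENIX Security 2011.

[HT10] M. Hardt and K. Talwar. On the geometry of differential privacy. STOC 2010.

[JMRO22] J. Jin, E. McMurtry, B. Rubinstein, and O. Ohrimenko. Are we there yet? Timing and floating-point attacks on differential privacy systems. IEEE S&P 2022.

[KDH+20] I. Kotsogiannis, S. Doudalis, S. Haney, A. Machanavajjhala, and S. Mehrotra. One-sided differential privacy. ICDE 2020.

[KPK+26] M. Kirschte, T. Peinemann, K. Kostiainen, J. Wichelmann, T. Eisenbarth, and E. Mohammadi. MammothDP: Private boosted decision trees ready for trusted hardware and leakage-free hyperparameters. arXiv:2611.14317, 2026.

[MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[Num78] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 43, 1978.

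[RV24] Z. Ratliff and S. Vadhan. A framework for differential privacy against timing attacks. arXiv:2409.05623, 2024.

[RV25] Z. Ratliff and S. Vadhan. Securing unbounded differential privacy against timing attacks. TCC 2025. arXiv:2506.07868.

## A Tilted Smooth Sequences

*Proof of Lemma 6.2.* Assume $f\ne0$, so that $f$ is positive everywhere. Put $a=\eta+\lambda$ and $b=\eta-\lambda$. The hypothesis says that
$$f(i-1)\ge e^{-a}f(i),\qquad f(i+1)\ge e^{-b}f(i). \tag{12}$$
Summability forces $a,b>0$. We must show that at least a $\beta_r(\eta)$ fraction of the mass of $f$ lies outside $[-r,r]$.

*Reduction to two-sided geometric sequences.* For an integer $m\in[-r,r]$, let
$$f_m(i)=\begin{cases}e^{-a(m-i)}&i\le m,\\ e^{-b(i-m)}&i\ge m.\end{cases}$$
Suppose $r\ge1$. As $m$ goes from $-r$ to $r$, the ratio $f_m(r)/f_m(-r)$ increases from $e^{-2rb}$ to $e^{2ra}$. By (12), $f(r)/f(-r)$ lies in this range. So for some $m\in[-r,r-1]$, a nonnegative combination $g$ of $f_m$ and $f_{m+1}$ agrees with $f$ at $\pm r$. Then
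$$g(i)=f(-r)e^{a(i+r)}\quad(i\le m),\qquad g(i)=f(r)e^{b(r-i)}\quad(i\ge m+1).$$
If $r=0$, take $g=f(0)f_0$. In both cases, (12) gives $f\le g$ on $[-r,r]$ and $f\ge g$ outside it. It therefore suffices to prove the bound for each $f_m$.

*The bound for $f_m$.* Let $R=r+1$. Summing geometric series, the fraction of the mass of $f_m$ outside $[-r,r]$ is $F/(1-e^{-2\eta})$, where
$$F=e^{-a(R+m)}(1-e^{-b})+e^{-b(R-m)}(1-e^{-a}).$$
Write $1-e^{-t}=te^{-t/2}\psi(t)$, where $\psi(t)=\sinh(t/2)/(t/2)$. Apply the weighted AM–GM inequality with weights $b/(2\eta)$ and $a/(2\eta)$. The terms in $m$ cancel, leaving
$$F\ge2\eta\,\exp\left(-\frac{2abR+(a^2+b^2)/2}{2\eta}\right)\psi(a)^{a/(2\eta)}\,\psi(b)^{b/(2\eta)}.$$
The fraction in the exponent equals
$$\eta R+\frac\eta2-\frac{\lambda^2(2R-1)}{2\eta}\le\eta R+\frac\eta2 .$$

On $t>0$, the function $\ln\psi$ is nonnegative and increasing. It is also convex, since its second derivative is $t^{-2}-(2\sinh(t/2))^{-2}\ge0$. Hence $t\ln\psi(t)$ is convex. As $a+b=2\eta$, this gives $\psi(a)^{a/(2\eta)}\psi(b)^{b/(2\eta)}\ge\psi(\eta)$. Therefore
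$$F\ge2\eta\,e^{-\eta R-\eta/2}\,\psi(\eta)=2e^{-\eta R}(1-e^{-\eta}).$$
Dividing by $1-e^{-2\eta}$ gives $\beta_r(\eta)$. ∎
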